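# From Online to Batch Learning under Bounded Independence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how much independence a training set needs for batch learning to be as accurate as on i.i.d. data. We assume only that any $k$ of the $n$ samples are independent, where $k$ does not grow with $n$, and that the labels are consistent with a known class. We prove that the i.i.d. error rate of $1/n$ survives.

An online algorithm with mistake bound $M$, used as a black box, attains this rate when $k=M+1$. It attains the optimal error $O((M+\log\frac1\delta)/n)$ when $k=O(M+\log\frac1\delta)$. For a class with finite mistake bound and VC-dimension $d$, the rate $1/n$ is reachable with $k=20d$. Our main theorem needs no online algorithm: *every* class of finite VC-dimension can be learned to error $O(\log^4 n/n)$ with a constant $k$.

These rates cannot come from uniform generalization theorems. For a class of VC-dimension 1 and every even $k$, empirical risk minimization and all other proper learners suffer error $\Omega(n^{-k/(k+2)})$.

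**KEYWORDS:** Online-to-Batch Conversion; Bounded Independence; PAC-Learning

## 1 INTRODUCTION

A basic fact of machine learning is that $n$ i.i.d. samples, labeled consistently with a class of finite VC-dimension, suffice to reach error $O(1/n)$. One classical way to obtain this rate is *online-to-batch conversion*, which turns an algorithm that makes few mistakes on every stream into a batch learner.

Tao and Lu [24] pointed out a mismatch in such conversions. The online algorithm tolerates adversarial input, yet the conversion insists on fully independent samples. They gave conversions that achieve small *empirical* error on any sample set. The step from empirical error to prediction error was left to generalization theorems for dependent data.

That step is where independence is spent. Existing generalization theorems typically restrict the joint law of the whole sample, for example through a mixing condition. We consider a purely local assumption: any $k$ samples are independent, and larger groups may be correlated in any way. A handful of samples may then determine all the others.

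Under this assumption, generalization theorems lose a polynomial factor. The sample can leave a *hole*, that is, miss a region of probability far above $1/n$. A hypothesis that errs only inside the hole looks perfect on the training data. We show that no learner confined to the given class can avoid such hypotheses.

We then show that a learner free to output other classifiers can avoid the loss. A hole is unlikely to fall on any one region fixed in advance. It is therefore enough to keep the sample from steering the learner toward it. An online algorithm does this naturally, because few samples affect its state. For general classes we construct a weighted vote that is nearly a function of the underlying distribution alone.

Section 2 states the problem and the results, and Section 3 discusses earlier work. Sections 4–6 present the algorithms in order of increasing generality. Section 7 proves the lower bounds, and Section 8 lists what remains open.

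## 2 PROBLEM FORMALIZATION

### 2.1 Models of learning

Let $\mathcal X$ be the instance space and $\mathcal U=\mathcal X\times\{-1,1\}$. To avoid questions of measurability we take $\mathcal X$ to be countable; no bound depends on its size. A hypothesis is a function $h:\mathcal X\to\{-1,1\}$.

Fix a class $\mathbb H$ of hypotheses. Let $d\ge1$ bound its VC-dimension. Let $d^*\ge 1$ bound its *dual* VC-dimension, the VC-dimension of the sets $\{h\in\mathbb H: h(x)=1\}$ for $x\in\mathcal X$. One can always take $d^*<2^{d+1}$ [4].

**The online model.** A deterministic algorithm $\mathscr A_{online}$ holds a hypothesis $h_{now}$, not necessarily in $\mathbb H$. It has *mistake bound* $M\ge1$ if it errs at most $M$ times on every sequence consistent with a member of $\mathbb H$ [15]. We will feed it only pairs on which it errs.

**The bounded-independence model.** An unknown distribution $\mathcal D$ on $\mathcal U$ defines $\mathrm{err}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. Some $h^*\in\mathbb H$ has error 0. The learner receives $S=(z_1,\dots,z_n)\in\mathcal U^n$, where $n\ge2$.

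**Definition 1.** *$S$ is **$k$-wise independent** if every subsequence with at most $k$ fixed indices is i.i.d. according to $\mathcal D$.*

Nothing else is known about the law of $S$. A learner is *proper* if its output always belongs to $\mathbb H$.

### 2.2 Learning at the i.i.d. rate

**Problem 1.** *For a value of $k$ independent of $n$, find a hypothesis whose error, with probability at least $1-\delta$, decays as fast as it would on i.i.d. samples.*

The table summarizes our answers. The notation $O_d(\cdot)$ hides a factor depending only on $d$.

| | assumption | independence $k$ | error |
|---|---|---|---|
| Theorem 1 | mistake bound $M$ | $M+1$ | $2M^2/(\delta^2n)$ |
| Theorem 2 | mistake bound $M$ | $O(M+\log\frac1\delta)$ | $O((M+\log\frac1\delta)/n)$ |
| Theorem 3 | mistake bound $M$, VC-dimension $d$ | $20d$ | $O_d((M/\delta^2)^5/n)$ |
| **Theorem 4** | **VC-dimension $d$ only** | $O(dd^*)$ | $O_d(\log^4n/(\delta^4n))$ |

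**Remark 1 (rate).** The rate $1/n$ cannot be improved in general, even on i.i.d. samples. When $M=d$, Theorem 2 matches the optimal i.i.d. error up to an absolute constant [12].

**Remark 2 (independence).** Learning can be impossible with $k=M-1=d-1$ (Section 7.2). Hence the independence in Theorem 1 is within 1 of the best possible, and that in Theorem 3 is within a constant factor.

**Remark 3 (properness).** Theorem 5 shows that none of these guarantees can be achieved in general by a proper learner.

### 2.3 Two representative instantiations

**Conjunction of boolean literals.** On $r$ variables the mistake bound is $r+1$. Theorem 2 gives the optimal i.i.d. error from $O(r+\log\frac1\delta)$-wise independent samples.

**Linear classification.** With margin $\gamma$, Theorems 1 and 2 apply to *Perceptron* with $M=\lfloor1/\gamma^2\rfloor$, since their proofs use the mistake bound only on the support of $\mathcal D$. Without a margin, halfspaces in $r\ge2$ dimensions have no finite mistake bound, and neither do intersections of two halfspaces. Theorem 4 covers both classes with $k=O(r^2)$.

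## 3 RELATED WORK

**Online-to-batch conversion.** Conversions for i.i.d. data go back to Littlestone [16], and voting over the intermediate hypotheses appears in [10]. Agarwal and Duchi [2] treat stable online algorithms on mixing data. Our Algorithm I is the first algorithm of Tao and Lu [24], preceded by subsampling. The property of it that we use is known as *stable compression* [8].

**Learning from dependent data.** Generalization bounds are known under mixing [18, 26], and VC classes converge uniformly under ergodic sampling, without a rate [1]. Optimal agnostic bounds under Dobrushin's condition were obtained recently [9]. Bounded independence implies none of these conditions.

**Bounded independence.** The closest work is in geometric derandomization. Mulmuley [20] and Goodrich and Ramos [11] analyze $k$-wise independent sampling by weighing a count of configurations against a moment bound. Theorem 2 follows that pattern. We are not aware of an earlier learner that achieves error $n^{-1+o(1)}$ for all VC classes with constant $k$.

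**Borrowed ideas.** The potential in Section 5.3 follows the martingale construction of [21, 23]. It is bounded using symmetrization as in [22] and the experts of [6]. Voting over hypotheses trained on $O(d)$ samples, and the role of $d^*$, come from Moran and Yehudayoff [19]. Random thresholds are a standard device in replicable learning [14]. Appendix A uses the double counting behind Matoušek's fractional Helly theorem [17].

## 4 THE FIRST SOLUTION

### 4.1 Nearly minimal independence

Set $\alpha=\delta/M$ and $p=1-e^{-\alpha}$.

```
Algorithm I
1. keep each index of S independently with probability p
2. repeat
3.     scan the kept indices in increasing order;
       if h_now errs on z_i, feed z_i to A_online and delete i
4. until a scan deletes nothing
5. return h_now
```

**Theorem 1.** *If $k\ge M+1$, Algorithm I has error at most $2M^2/(\delta^2n)$ with probability at least $1-\delta$.*

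*Proof.* Consider a set $T\subseteq[n]$ and values $u\in\mathcal U^T$ from the support of $\mathcal D$. Call $(T,u)$ a *core* if Lines 2–4, run on these pairs alone, delete all of them. A core has $|T|\le M$ and determines the output.

For $i\notin T$, consider the hypotheses that are current in this run when a scan passes position $i$. Let $E_i$ be the set of pairs on which at least one of them errs.

The full run deletes exactly the core $(T,u)$ if and only if $z_T=u$, all of $T$ is kept, and no $i\notin T$ with $z_i\in E_i$ is kept. Let $N$ count the indices $i\notin T$ with $z_i\in E_i$. By $(M+1)$-wise independence,
$$\mathbb E[N\mid z_T=u]=\mu:=\sum_{i\notin T}\mathcal D(E_i).$$
By Jensen's inequality, the core occurs with probability
$$p^{|T|}\mathcal D^{|T|}(u)\,\mathbb E[e^{-\alpha N}\mid z_T=u]\ \ge\ p^{|T|}\mathcal D^{|T|}(u)e^{-\alpha\mu}.$$

Compare this with a *reference experiment* in which $S$ is i.i.d. and each index is kept with probability $\alpha$. There the same core has probability
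$$\alpha^{|T|}\mathcal D^{|T|}(u)\prod_{i\notin T}(1-\alpha\mathcal D(E_i))\ \le\ \alpha^{|T|}\mathcal D^{|T|}(u)e^{-\alpha\mu}.$$
Since $(p/\alpha)^M\ge(1-\alpha/2)^M\ge1-\delta/2$, every set of outputs retains at least a $1-\delta/2$ fraction of its reference probability.

It remains to analyze the reference experiment. Given that $m$ samples are kept, insert a fresh sample at a uniformly random position among them. By symmetry it is deleted with probability at most $M/(m+1)$. If it is not deleted, the output is unchanged and predicts it correctly. The expected error is thus at most $\mathbb E[M/(m+1)]\le M/(\alpha n)$.

By Markov's inequality, the reference error exceeds $2M^2/(\delta^2n)$ with probability at most $\delta/2$. Finally, $(1-\delta/2)^2\ge1-\delta$. □

### 4.2 Optimal error

```
Algorithm II
1. for t = 1, ..., n do
2.     h_t = h_now; if h_t errs on z_t, feed z_t to A_online
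3. return the majority vote of h_1, ..., h_n
```

We use an inequality of Bellare and Rompel [5]. If $r\ge4$ is even and $X$ is a sum of $r$-wise independent $[0,1]$-valued variables with $\mathbb EX=\mu$, then for all $\lambda>0$,
$$\Pr[|X-\mu|\ge\lambda]\le8\big((r\mu+r^2)/\lambda^2\big)^{r/2}.\tag{1}$$

**Theorem 2.** *Let $s=M+3+\lceil\log_2\frac1\delta\rceil$. If $k\ge5s$, Algorithm II has error at most $400s/n$ with probability at least $1-\delta$.*

*Proof.* Put $e_t=\mathrm{err}(h_t)$. The majority has error at most $\frac2n\sum_te_t$, so it suffices to bound the probability that $\sum_te_t\ge200s$.

A *pattern* consists of times $t_1<\dots<t_j$ and pairs $u_1,\dots,u_j$ from the support, each of which is a mistake when they are fed in order. Thus $j\le M$. Its *weight* is $\prod_a\mathcal D(u_a)$. A pattern determines all $h_t$ and $e_t$ of a run with exactly those mistakes.

For any $B\ge0$, the patterns of length $j$ with $\sum_{t\le t_j}e_t\le B$ have total weight at most $B^j/j!$. We show this by induction on $j$, for every starting state. If the starting hypothesis has error $e>0$, summing over the first mistake gives
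$$\sum_{t\ge1:\,te\le B}e\,\frac{(B-te)^{j-1}}{(j-1)!}\le\frac{B^j}{j!}.$$

Suppose the partial sums of $e_t$ first reach $200s$ at time $\tau$. The mistakes up to time $\tau$ form a pattern that determines $\tau$ and satisfies $\sum_{t\le t_j}e_t\le201s$.

Fix such a pattern and condition on $z_{t_a}=u_a$ for all $a$. The error indicators of its hypotheses at the other times up to $\tau$ are $4s$-wise independent. Their sum has mean $\mu\ge199s$. By (1), they all vanish with probability at most $8(5s/\mu)^{2s}\le8(5/199)^{2s}$.

A union bound over the patterns gives probability at most
$$8\Big(\frac5{199}\Big)^{2s}\sum_{j\le s}\frac{(201s)^j}{j!}\le8\Big(\frac{25\cdot201\,\mathrm e}{199^2}\Big)^s\le8\cdot2^{-s}\le\delta.\qquad\square$$

## 5 AN AVERAGING TECHNIQUE

The proofs above condition on every sample that affects the output, which requires $k>M$. This section removes that requirement.

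### 5.1 Copying a distribution onto the sample

Let $c\le n$ and write $(n)_c=n(n-1)\cdots(n-c+1)$. A *tuple* $\mathbf i$ is a sequence of $c$ distinct indices, and $z_{\mathbf i}\in\mathcal U^c$ lists its samples. A subscript $A\subseteq[c]$ denotes the restriction of a tuple, or the marginal of a measure, to the positions in $A$.

**Definition 2.** *A distribution $\pi$ on $\mathcal U^c$ is **$\rho$-spread** if*
$$\pi_A(u)\le\rho^{|A|}(n)_{|A|}\mathcal D^{|A|}(u)$$
*for all non-empty $A\subseteq[c]$ and $u\in\mathcal U^A$. Its **copy** on $S$ is given by*
$$a(\mathbf i)=\frac{\pi(z_{\mathbf i})}{(n)_c\,\mathcal D^c(z_{\mathbf i})},\qquad\hat\pi(B)=\sum_{\mathbf i:\,z_{\mathbf i}\in B}a(\mathbf i).$$

The copy is used only in the analysis. We have $a(\mathbf i)\le\rho^c$, and $\mathbb E\hat\pi(B)=\pi(B)$ when $k\ge c$.

We record one consequence of the definition. Fix $I\subseteq[n]$ with $|I|+c\le k$. Fill a non-empty set $A$ of positions with distinct indices from $I$, and sum over all ways to complete the tuple with indices outside $I$. Then
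$$\sum_{\mathbf i}\mathbb E[a(\mathbf i)\mid z_I]\le\rho^{|A|}.\tag{2}$$
Indeed, there are at most $(n)_c/(n)_{|A|}$ terms, each equal to $\pi_A(z_{\mathbf i_A})/\big((n)_c\mathcal D^{|A|}(z_{\mathbf i_A})\big)$.

**Lemma 1.** *Let $\pi$ be $\rho$-spread with $\rho\le1$. Let $\mathcal B$ be a family of subsets of $\mathcal U^c$ with VC-dimension at most $v$, where $v\ge1$. If $k\ge20cv$, then with probability $1-O(\rho)$,*
$$|\hat\pi(B)-\pi(B)|\le\rho^{1/4}\quad\text{for all }B\in\mathcal B\cup\{\mathcal U^c\}.$$
*The hidden constant depends only on $c$ and $v$.*

The proof is in Appendix A.

### 5.2 The average vote is accurate

A *vote* $F:\mathcal X\to[-1,1]$ is a countable convex combination of members of $\mathbb H$. Its *profile* $f(x,y)=(1-yF(x))/2$ is the total weight of the members that err on $(x,y)$.

Fix an integer $L\le n$, larger than a suitable constant depending on $d$, and put $\eta=L^{-1/4}$. Let $\mathrm{top}(f)$ be the average of the $L$ largest values among $f(z_1),\dots,f(z_n)$.

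A vote with small $\mathrm{top}(f)$ may be wrong on a large hole. The next lemma shows that this cannot happen to its average over $S$.

**Lemma 2.** *Let $k\ge20d$. Suppose that a vote is chosen for each $S$, with profile $f_S$ satisfying $\mathrm{top}(f_S)\le\theta$. Let $\bar f=\mathbb E f_S$. Then:*

*(a) $\mathcal D\{\bar f>\theta+3\eta\}\le L/n$;*

*(b) $\mathrm{top}(\bar f)\le\theta+4\eta$ with probability at least $1-\eta^2$.*

*Proof.* Choose $t\in[0,1]$ and $W:\mathcal U\to[0,1]$ such that $W=1$ where $\bar f>t$, $W=0$ where $\bar f<t$, and $\mathbb E_{\mathcal D}W=L/n$. The distribution $\pi=\frac nLW\mathcal D$ does not depend on $S$. It is $\frac1L$-spread with $c=1$, and its copy has weights $a(i)=W(z_i)/L$. We write $\pi(f)$ and $\hat\pi(f)$ for the integrals of $f$.

Apply Lemma 1 to the error sets of the members of $\mathbb H$, which have VC-dimension at most $d$. Its conclusion holds with probability $1-O(1/L)\ge1-\eta$. In that event the weights $a(i)$ are at most $1/L$ and sum to at most $1+\eta$. Hence
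$$\pi(f_S)\le\hat\pi(f_S)+\eta\le\mathrm{top}(f_S)+2\eta\le\theta+2\eta.$$
Taking expectations gives $t\le\pi(\bar f)\le\theta+3\eta$, which proves (a).

For (b), observe that
$$\mathrm{top}(\bar f)\le t+\frac1L\sum_i\max\{\bar f(z_i)-t,0\}.$$
The right side has mean $\pi(\bar f)$. By pairwise independence, its variance is at most $1/L=\eta^4$. Chebyshev's inequality completes the proof. □

### 5.3 Staying close to the average

The learner cannot compute $\bar f$. Instead, it will maximize a potential that grows under averaging. By Lemma 2(b), the average vote is admissible at a slightly looser threshold. A bounded potential can grow noticeably at only a few thresholds, so at most thresholds the chosen vote is already close to its average.

For a vote $F$, define $V_0(F)=0$ and
$$V_{j+1}(F)=\sup\ \mathbb E\big[\|F'-F\|_\infty+V_j(F')\big].$$
The supremum is over random votes $F'$ that take countably many values and satisfy $\mathbb EF'=F$.

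**Lemma 3.** *If $\mathbb H$ admits mistake bound $M$, then for all $j\le J$,*
$$0\le V_j\le R:=4\sqrt{2JM\ln(J+1)}.$$

*Proof.* By unrolling the definition, it suffices to bound $\mathbb E\sum_{t\le j}\|F_t-F_{t-1}\|_\infty$ for a martingale of votes $F_0,\dots,F_j$. For each step choose a witness $(x_t,y_t)\in\mathcal U$ with
$$y_t(F_t-F_{t-1})(x_t)\ge\tfrac12\|F_t-F_{t-1}\|_\infty.$$

Given the past, let $(x_t',y_t')$ be the witness of an independent copy of step $t$. Let $(\tilde x_t,\tilde y_t)$ be either $(x_t,y_t)$ or $(x_t',-y_t')$, with equal probability. At the end, draw $h\in\mathbb H$ according to the weights of $F_j$. The conditional mean of $h$ after round $t$ is $F_t$, so
$$\mathbb E[\tilde y_th(\tilde x_t)]=\tfrac12\mathbb E[y_tF_t(x_t)-y_tF_{t-1}(x_t)]\ge\tfrac14\mathbb E\|F_t-F_{t-1}\|_\infty.\tag{3}$$

For each $Q\subseteq[j]$ with $|Q|\le M$, define an *expert* with its own copy of $\mathscr A_{online}$. At a time $t\notin Q$ it predicts $h_{now}(\tilde x_t)$. At a time $t\in Q$ it predicts the opposite label and feeds that labeled instance to its copy. There are at most $(J+1)^M$ experts, and one of them agrees with $h$ at all times.

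An expert's classifier $g_t=\pm h_{now}$ is determined before round $t$. By symmetry, $\tilde y_tg_t(\tilde x_t)$ has conditional mean 0. The Azuma–Hoeffding bound on exponential moments therefore gives
$$\mathbb E\sum_t\tilde y_th(\tilde x_t)\le\mathbb E\max_Q\sum_t\tilde y_tg_t(\tilde x_t)\le\sqrt{2JM\ln(J+1)}.$$
Together with (3), this proves the lemma. □

Set $J=\lfloor1/(16\eta)\rfloor$.

```
Algorithm III
1. choose j uniformly from {0, ..., J-1}
2. among the votes whose profile f has top(f) <= 4jη,
   pick F^j with V_j(F^j) within η of the supremum
3. return the sign of F^j
```

Line 2 always has a candidate, namely $h^*$. It uses a fixed rule to pick $F^j$, and in the analysis we also apply that rule at $j=J$.

**Theorem 3.** *Let $\mathbb H$ admit mistake bound $M$, and let $k\ge20d$. For some $L=O_d((M/\delta^2)^5)$, Algorithm III has error at most $L/n$ with probability at least $1-\delta$.*

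*Proof.* The bound is trivial if $L>n$. Put
$$\bar F^j=\mathbb EF^j,\qquad v_j=\mathbb EV_j(F^j),\qquad\Delta_j=\mathbb E\|F^j-\bar F^j\|_\infty.$$
By definition, $V_{j+1}(\bar F^j)\ge v_j+\Delta_j$. By Lemma 2(b), $\bar F^j$ is a candidate at level $j+1$ with probability at least $1-\eta^2$. Hence
$$v_{j+1}\ge v_j+\Delta_j-\eta-\eta^2R.$$
Summing over $j$ and using $v_J\le R$,
$$\frac1J\sum_{j<J}\Delta_j\le\frac RJ+\eta+\eta^2R=O\Big(\sqrt{M\eta\ln(1/\eta)}\Big)=O\Big(\sqrt{ML^{-1/5}}\Big).$$

For suitable $L$ this is at most $\delta/4$. Then $\|F^j-\bar F^j\|_\infty\le1/4$ with probability at least $1-\delta$, in which case the two profiles differ by at most $1/8$ everywhere.

By Lemma 2(a), the profile of $\bar F^j$ is at most $1/4$ outside a set of probability at most $L/n$. Outside that set, the profile of $F^j$ is below $1/2$, so its sign is correct. □

## 6 DISPENSING WITH THE ONLINE ALGORITHM

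Without a mistake bound, Lemma 3 is unavailable. We will instead vote over hypotheses trained on short tuples of samples. The potential will be the *entropy* of the vote, which is only $O(\log n)$. The average vote now refers to pairs outside $S$, so we must copy it back onto $S$.

By [7], there is an integer $c$ with $d\le c=O(d)$ for which the following holds. Under any distribution consistent with $\mathbb H$, every rule that picks a member of $\mathbb H$ consistent with $c$ i.i.d. samples has expected error at most $1/16$. Fix such a rule $u\mapsto h_u$.

A distribution $q$ on tuples defines the vote $\sum_{\mathbf i}q(\mathbf i)h_{z_{\mathbf i}}$, whose profile we denote by $f_q$. Keep $L$, $\eta$ and $\mathrm{top}$ as in Section 5.2, and now set
$$J=\Big\lfloor\frac1{64\eta}\Big\rfloor,\qquad\theta_j=\frac18+8j\eta,\qquad\rho_j=\frac2L(1+8\eta)^j.$$
For $j\le J$ we have $\theta_j\le1/4$ and $\rho_j\le3/L$.

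**Definition 3.** *A distribution $q$ is **$j$-feasible** if $\mathrm{top}(f_q)\le\theta_j$, and $q_A(\mathbf i_A)\le\rho_j^{|A|}$ for every tuple $\mathbf i$ and every non-empty $A\subseteq[c]$.*

```
Algorithm IV
1. choose j uniformly from {0, ..., J-1}
2. q^j = the j-feasible distribution of maximum entropy
3. return the sign of the vote defined by q^j
```

**Theorem 4.** *Let $k\ge20cd^*$. For some $L=O_d(\log^4n/\delta^4)$, Algorithm IV has error at most $L/n$ with probability at least $1-\delta$.*

We may again assume $L\le n$. In the rest of this section, hidden constants depend only on $d$.

### 6.1 Feasibility

**Lemma 4.** *A $j$-feasible distribution exists for every $j\ge0$.*

*Proof.* It suffices to treat $j=0$. We have $\mathrm{top}(f_q)=\max_w\sum_iw_if_q(z_i)$, where $w$ ranges over the distributions on $[n]$ with all $w_i\le1/L$. By the minimax theorem, it is enough to find for each $w$ some $q$ that obeys the marginal constraints and has $\sum_iw_if_q(z_i)\le1/8$.

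Draw $c$ indices independently from $w$ and condition on their being distinct. For $L\ge c^2$, that event has probability at least $1/2$. The resulting $q$ has $q_A\le2L^{-|A|}$, and its expected error under $w$ is at most $2\cdot\frac1{16}$. □

### 6.2 Copying the average back

Fix $j<J$ and abbreviate $q=q^j$ and $\rho=\rho_j$. Let $\pi$ be the law of $z_{\mathbf i}$ when $S$ is random and $\mathbf i$ is then drawn from $q$. The marginal constraints give
$$\pi_A(u)=\mathbb E\sum_{\mathbf i_A}q_A(\mathbf i_A)\mathbb 1_{z_{\mathbf i_A}=u}\le\rho^{|A|}(n)_{|A|}\mathcal D^{|A|}(u).$$
So $\pi$ is $\rho$-spread. Let $a$ and $\hat\pi$ describe its copy.

For $z\in\mathcal U$, put $B_z=\{u:h_u\text{ errs on }z\}$. The average profile is then $\bar f(z)=\mathbb Ef_q(z)=\pi(B_z)$.

Call a tuple $\mathbf i$ *overloaded* if $a_A(\mathbf i_A)>(1+\eta)\rho^{|A|}$ for some non-empty $A$.

**Lemma 5.** *With probability $1-O(\eta)$, all of the following hold:*

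*(i) $|\hat\pi(B_z)-\bar f(z)|\le2\eta$ for every $z$, and $\big|\|a\|_1-1\big|\le2\eta$;*

*(ii) $\mathrm{top}(\bar f)\le\theta_j+4\eta$;*

*(iii) the overloaded tuples have total weight at most $\eta$ under $a$.*

*Proof.* The sets $B_{(x,1)}$ form a family of VC-dimension at most $d^*$, and so do the sets $B_{(x,-1)}$. Since $\rho^{1/4}\le2\eta$, applying Lemma 1 to both families gives (i). Lemma 2(b) gives (ii).

For (iii), fix $A$ and $\mathbf i_A$, and condition on $z_{\mathbf i_A}$. By (2), the variable $Y=a_A(\mathbf i_A)$ has conditional mean $\mu\le\rho^{|A|}$.

Expand $Y^2$ over pairs of tuples that extend $\mathbf i_A$. Two tuples that share no further index are conditionally independent, so such pairs contribute at most $\mu^2$. For the other pairs, condition on the samples of the first tuple and apply (2) to the second, with position sets strictly containing $A$. These pairs contribute $O(\mu\rho^{|A|+1})$, which therefore bounds the conditional variance.

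If $Y>(1+\eta)\rho^{|A|}$, then $Y-\mu\ge\eta\rho^{|A|}$ and also $Y-\mu\ge\eta Y/2$. Hence
$$\mathbb E\big[Y\,\mathbb 1_{Y>(1+\eta)\rho^{|A|}}\,\big|\,z_{\mathbf i_A}\big]\le\frac{2\,\mathrm{Var}(Y\mid z_{\mathbf i_A})}{\eta^2\rho^{|A|}}=O(\mu\rho/\eta^2)=O(\eta^2\mu).$$
For each $A$ we have $\sum_{\mathbf i_A}\mathbb E\mu=1$. The expected overloaded weight is thus $O(\eta^2)$, and Markov's inequality gives (iii). □

Let $G$ be the event of Lemma 5. On $G$, obtain $b$ from $a$ by setting the weights of overloaded tuples to zero. Then $Z=\|b\|_1$ lies in $[1-3\eta,1+2\eta]$. Off $G$, let $b=0$.

**Corollary 1.** *On $G$, the distribution $b/Z$ is $(j+1)$-feasible.*

*Proof.* Its marginals are at most $\frac{1+\eta}{1-3\eta}\rho^{|A|}\le\rho_{j+1}^{|A|}$. By (i), its profile is at most $(\bar f+2\eta)/(1-3\eta)$. By (ii), its top value is at most $(\theta_j+6\eta)/(1-3\eta)\le\theta_{j+1}$. □

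### 6.3 The entropy increment

Both $\Pr[S]\,q(\mathbf i)$ and $\Pr[S]\,a(\mathbf i)$ are probability distributions on pairs $(S,\mathbf i)$. Their relative entropy is
$$K_j=\mathbb E\sum_{\mathbf i}q(\mathbf i)\ln\frac{q(\mathbf i)}{a(\mathbf i)}.$$
For any vector $g$ with entries in $[0,1]$, write $H(g)=\sum_{\mathbf i}g(\mathbf i)\ln\frac1{g(\mathbf i)}$.

**Lemma 6.** $K_j\le\mathbb EH(q^{j+1})-\mathbb EH(q^j)+O(\eta\log n)$.

*Proof.* The value $\ln(1/a(\mathbf i))$ is a fixed non-negative function of $z_{\mathbf i}$. Under both distributions above, $z_{\mathbf i}$ has law $\pi$. Consequently,
$$\mathbb EH(a)=\mathbb E\sum_{\mathbf i}q(\mathbf i)\ln\frac1{a(\mathbf i)}=\mathbb EH(q)+K_j.\tag{4}$$

The vectors $b$ and $a-b$ have disjoint supports, so $H(a)=H(b)+H(a-b)$. The discarded part has expected weight
$$\varepsilon=\mathbb E\|a-b\|_1\le1-(1-3\eta)\Pr[G]=O(\eta).$$
By the concavity of $x\ln(1/x)$,
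$$\mathbb EH(a-b)\le\varepsilon\ln\big((n)_c/\varepsilon\big)=O(\eta\log n).$$

On $G$, Corollary 1 and the maximality of $q^{j+1}$ give
$$H(b)=Z\,H(b/Z)+Z\ln(1/Z)\le H(q^{j+1})+O(\eta\log n).$$
Off $G$, we have $H(b)=0\le H(q^{j+1})$. Substituting these bounds into (4) proves the lemma. □

*Proof of Theorem 4.* Every $H(q^j)$ lies in $[0,c\ln n]$. Summing Lemma 6 over $j$ therefore gives
$$\frac1J\sum_{j<J}K_j=O(\eta\log n).$$

Put $\xi=\|\sqrt q-\sqrt a\|_2$. Relative entropy dominates squared Hellinger distance, so $\mathbb E\xi^2\le K_j$. By Cauchy–Schwarz, $\|q-a\|_1\le\xi(2+\xi)$. Thus, with probability $1-O(\eta\log n)$ over $j$ and $S$, both $G$ and $\|q-a\|_1\le1/8$ hold.

In that event, every $z\in\mathcal U$ satisfies
$$f_q(z)\le\hat\pi(B_z)+\tfrac18\le\bar f(z)+2\eta+\tfrac18.$$
By Lemma 2(a), outside a set of probability at most $L/n$ the right side is at most $\theta_j+5\eta+\frac18<\frac12$. The output is correct there.

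Taking $L$ to be a sufficiently large multiple of $(\log n/\delta)^4$ makes the failure probability at most $\delta$. □

## 7 LOWER BOUNDS

### 7.1 Proper learners lose a polynomial factor

Let $\mathcal X=\{(m,b):m\ge1,\ 0\le b\le m\}$. For $1\le a\le m$, let $h_{m,a}$ equal 1 exactly on $(m,0)$ and $(m,a)$. This class has VC-dimension 1. Memorizing the positive instances gives mistake bound 2.

**Theorem 5.** *Fix an even $k\ge2$. For every proper learner of this class and all large $n$, there is a $k$-wise independent sample on which its error is $\Omega(n^{-k/(k+2)})$ with probability at least $4/5$.*

*Proof.* Let $m=\lceil Cn^{k/(k+2)}\rceil$ and $\ell=\lceil2n/m\rceil$. By [3], there is a linear subspace $\mathcal C\subseteq\mathbb F_2^\ell$ of size $O_k(\ell^{k/2})$ whose uniformly random element has $k$-wise independent fair bits. For a large constant $C=C(k)$, we have $|\mathcal C|\le m/10$.

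Choose the target $h_{m,a}$ with $a$ uniform in $[m]$. The distribution $\mathcal D$ gives probability $1/(2m)$ to each instance $(m,b)$ with $b\in[m]\setminus\{a\}$, and the rest to $(m,0)$. Every other member of the class has error at least $1/(2m)$.

To generate $S$, draw independent uniform values $b_1,\dots,b_n\in[m]$. Draw independent uniform codewords $\omega_b\in\mathcal C$ for $b\ne a$, and set $\omega_a=0$.

The $r$-th index $i$ with $b_i=b$ receives the $r$-th bit of $\omega_b$. If $r>\ell$, it receives a fresh fair bit when $b\ne a$, and 0 when $b=a$. Its instance is $(m,b_i)$ if the bit is 1, and $(m,0)$ otherwise. Any $k$ of these samples are i.i.d. according to $\mathcal D$.

By the Chernoff bound, with probability $1-o(1)$ no value occurs more than $\ell$ times among the $b_i$. Then $S$ is a function of the $b_i$ and the codewords. Even given all of these, $a$ is uniform on $\{b:\omega_b=0\}$. The learner therefore identifies $a$ with probability at most
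$$\mathbb E\frac1{1+\mathrm{Bin}(m-1,1/|\mathcal C|)}+o(1)\le\frac{|\mathcal C|}m+o(1)\le\frac15.$$
Some fixed $a$ satisfies the same bound. □

**Remark (generalization theorems).** Applied to empirical risk minimization, the theorem yields a member of $\mathbb H$ with empirical error 0 and true error $\Omega(n^{-k/(k+2)})$. No bound that holds uniformly over $\mathbb H$ can therefore give the rates of Theorems 1–4.

### 7.2 Some independence is needed

For completeness, we give the simple example behind Remark 2 of Section 2.2. Let $M\ge2$, and let $\mathbb F$ be a prime field with more than $n$ elements. For $w\in\mathbb F^M$, let $h_w(x,t)=1$ if and only if $t=w\cdot x$. Predicting 1 exactly on the span of earlier positive instances gives mistake bound $M$. The VC-dimension is also $M$.

Choose $w$ uniformly. Under $\mathcal D$, $x$ is uniform and $t=w\cdot x+\beta$ for a fair bit $\beta$. Generate $S$ with independent bits and $x_i=P(i)$, where $P$ is a uniformly random $\mathbb F^M$-valued polynomial of degree at most $M-2$.

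This sample is $(M-1)$-wise independent, and all the $x_i$ lie in a subspace of dimension at most $M-1$. For a fresh $x$ outside that subspace, $w\cdot x$ is uniform given $S$ and $x$. Hence $t$ reveals nothing about the label, and every learner has expected error at least $(1-1/n)/2$.

## 8 CONCLUSIONS

A constant amount of independence suffices to learn every VC class at the i.i.d. rate, up to logarithmic factors. When an online algorithm with a finite mistake bound exists, the factors of $\log n$ disappear as well. Proper learners, in contrast, can lose a polynomial factor for every constant $k$.

Several questions remain open. We do not know whether the logarithms in Theorem 4 can be removed, or whether $O(dd^*)$ can be replaced by $O(d)$. Algorithms I and II are efficient whenever the online algorithm is, but Algorithm III is only information-theoretic, and Algorithm IV solves a convex program with $n^{O(d)}$ variables. Finally, all our guarantees assume consistent labels.

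## APPENDIX

## A PROOF OF LEMMA 1

Put $p=20v$. Hidden constants depend only on $c$ and $v$, and we may assume that $\rho$ is smaller than any given such constant.

Any $p$ tuples involve at most $k$ samples, which are therefore independent. If $I$ is the index set of at most $p-1$ tuples, then
$$\sum_{\mathbf i\text{ meets }I}\mathbb E[a(\mathbf i)\mid z_I]\le(1+|I|\rho)^c-1=O(\rho),\qquad\sum_{\mathbf i\text{ avoids }I}\mathbb E[a(\mathbf i)\mid z_I]\le1.\tag{5}$$
The first bound follows from (2), and the second from $\mathbb Ea(\mathbf i)=1/(n)_c$.

**A fixed set.** Fix $B$ and let $X_{\mathbf i}=a(\mathbf i)\mathbb 1_{z_{\mathbf i}\in B}$. Then
$$|X_{\mathbf i}-\mathbb EX_{\mathbf i}|\le a(\mathbf i)+1/(n)_c=2a'(\mathbf i),$$
where $a'$ is the copy of $(\pi+\mathcal D^c)/2$. Summing the inequality of Definition 2 over $u$ shows that $\mathcal D^c$ is $\rho$-spread. Hence (5) also holds for $a'$.

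Expand $\mathbb E(\hat\pi(B)-\pi(B))^p$ over sequences of $p$ tuples. A term vanishes if one of its tuples is disjoint from all the others. In every other term, the intersection graph of the tuples has at most $p/2$ components. The tuples can thus be reordered so that at least $p/2$ of them meet an earlier one.

Fix the reordering and the positions that meet an earlier tuple; there are $O(1)$ choices. Summing out the tuples from last to first with (5) gives
$$\mathbb E(\hat\pi(B)-\pi(B))^p=O(\rho^{p/2}).\tag{6}$$

**Small sets.** Define
$$\mathcal B'=\{B\triangle B':B,B'\in\mathcal B,\ \pi(B\triangle B')\le\rho\}.$$
For $j\le p$, let $\alpha_j$ be the probability that $j$ independent draws from $\pi$ all lie in a common member of $\mathcal B'$.

Take $N=\lceil1/\rho\rceil$ independent draws from $\pi$. By Sauer's lemma, $\mathcal B'$ has at most $(N+1)^{2v}$ traces on them. By the VC inequality [25], the probability that the frequency of some member differs from its measure by more than $N^{-2/5}$ is at most $4(2N+1)^{2v}e^{-N^{1/5}/8}$.

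Otherwise, every member contains at most $3N^{3/5}$ of the draws. Counting the $j$-subsets of draws that lie in a common member gives
$$\alpha_j\le\frac{(N+1)^{2v}(3N^{3/5})^j}{\binom Nj}+4(2N+1)^{2v}e^{-N^{1/5}/8}=O(\rho^{2j/5-2v}).$$

Let $Y=\sup_{B\in\mathcal B'}\hat\pi(B)$. Then $Y^p$ is at most the sum of $a(\mathbf i_1)\cdots a(\mathbf i_p)$ over the sequences whose values $z_{\mathbf i_1},\dots,z_{\mathbf i_p}$ lie in a common member of $\mathcal B'$.

In each sequence, choose a maximal subfamily of pairwise disjoint tuples, and let $j$ be its size. Each remaining tuple meets this subfamily, so by (5) summing it out costs a factor $O(\rho)$. The $j$ disjoint tuples contribute at most $\alpha_j$ in expectation. Therefore
$$\mathbb EY^p\le\sum_{j=1}^p\binom pj\alpha_j\,O(\rho)^{p-j}=O(\rho^{2p/5-2v})=O(\rho^{6v}).$$
Since $p/4=5v$, Markov's inequality shows that $Y\le\rho^{1/4}/3$ with probability $1-O(\rho^v)$.

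**All sets.** By Haussler's packing bound [13], $\mathcal B$ has a subfamily $\mathcal N$ of size $O(\rho^{-v})$ such that every $B\in\mathcal B$ satisfies $\pi(B\triangle B')\le\rho$ for some $B'\in\mathcal N$.

By (6) and a union bound, with probability $1-O(\rho^{4v})$ every member of $\mathcal N\cup\{\mathcal U^c\}$ has deviation at most $\rho^{1/4}/3$. When this event and the bound on $Y$ both hold, every $B\in\mathcal B$ satisfies
$$|\hat\pi(B)-\pi(B)|\le\rho^{1/4}/3+Y+\rho\le\rho^{1/4}.\qquad\square$$
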